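# Minimax Estimation of the Value of Optimal Treatment from Imperfect Clinical Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The case for precision medicine in a given disease depends on how much better patients would fare under optimal treatment than under standard care. Luckett, Laber and Kosorok estimate this gain in a model where clinicians choose the treatment that maximizes a composite outcome with probability ρ(x). We study how accurately any method can estimate the gain in their model. Let the outcome regressions be s-Hölder in p covariates, let ρ lie in a compact subinterval of (1/2, 1), and let the utility be given. No margin condition is imposed. If s > p/2, the gain is estimable at rate $n^{-1/2}$ uniformly over the model, although a 1:1 randomized trial cannot achieve this rate at any finite smoothness. If s < p/2, we prove the lower bound $n^{-3s/(2s+2p)}$ when ρ is a known constant, and the larger bound $n^{-5s/(2s+4p)}$ when ρ is only known to be one of two constants. For s ≤ 2 and a smooth covariate density, clusters of three and five similar patients attain these bounds, the second even when ρ is an unknown smooth function. When the utility is unknown, the gain in each separate outcome has minimax exponent min(1/2, s/p).

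## 1. Introduction

An individualized treatment rule assigns treatment on the basis of a patient's covariates. When outcomes compete, as depression and mania do in bipolar disorder, the best rule depends on a utility that weighs them. Luckett, Laber and Kosorok (2017; see also Luckett et al., 2021) learn this utility from observational data. They suppose that a clinician selects the best treatment with a probability ρ(x), which is constant or logistic in the covariates. They prove that the value of their estimated rule is consistent, and their case study reports its improvement over standard care. They give no rate of estimation for that improvement and no lower bound.

We show that their assumption about clinicians changes the difficulty of this problem. The relevant rates belong to the family

$$r_{k,n}=n^{-1/2}+n^{-ks/\{2s+(k-1)p\}}. \tag{1}$$

The minimax risk is of order $r_{3,n}$ when the clinicians' accuracy is known and $r_{5,n}$ when it is not. The lower bounds hold for all s and p, even with the utility and the covariate distribution revealed. The matching upper bounds hold when s ≤ 2 or s > p/2, which covers every s if p ≤ 4.

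Inference for the optimal value has a large literature in which treatment assignment is not tied to the optimal rule. The functional is then irregular when treatments can tie (Robins, 2004; Hirano and Porter, 2012). Luedtke and van der Laan (2016), Shi et al. (2020) and Whitehouse et al. (2025) obtain root-n intervals that allow ties, under margin-type and nuisance-rate conditions. Without such conditions one must estimate the $L_1$ norm of a regression function. Up to logarithms, this is as hard as estimating the function itself (Lepski et al., 1999). Koch et al. (2026) find a related logarithmic rate for the optimal value under weak signals. Our estimators beat the $L_1$-norm barrier by a power of n for every s and p, because the decisions carry information about the sign of the treatment effect.

Our methods are closest to the higher-order theory of Robins et al. (2008, 2009), from which we take the use of localized U-statistics and of mixtures that are independent across cells. Their rate for average treatment effects formally becomes $r_{2,n}$ as the smoothness of the propensity score tends to zero. Aronow and Lopatto (2026) match many moments in sparsely occupied cells for variance estimation. We also use minimax balancing weights (Kallus, 2020; Hirshberg and Wager, 2021) and the usual rescaling of noisy labels (Natarajan et al., 2013). To our knowledge, the rates $r_{3,n}$ and $r_{5,n}$, the priors that produce them, and the identities (4) and (7) that remove the unknown accuracy are new.

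Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 discusses what remains open. Proofs are in the appendix.

## 2. Estimation of the Gain over Standard Care

We observe n independent copies of (X, A, Y, Z). The covariates X lie in $\mathcal X=[0,1]^p$, the treatment A in {−1, 1}, and the outcomes Y and Z in [−1, 1]. For a weight $\omega:\mathcal X\to[0,1]$, the composite outcome is $U=\omega(X)Y+\{1-\omega(X)\}Z$. Stars denote potential outcomes, and $\mathbb E_n$ denotes a sample average.

**Assumption 1.** $(Y,Z)=(Y^*(A),Z^*(A))$, and the potential outcomes are independent of A given X.

For $W\in\{U,Y,Z\}$ write $\mathbb E(W\mid X,A)=\mu_W(X)+A\tau_W(X)$, omitting the subscript when W = U. A rule $d:\mathcal X\to\{-1,1\}$ is optimal if $d\tau=|\tau|$.

Fix s, L > 0. Let $\mathcal H$ be the Hölder ball of functions whose derivatives up to order ⌈s⌉ − 1 are bounded by L, those of top order being Hölder with exponent s + 1 − ⌈s⌉ and constant L. Call a class of functions *regular* if it is bounded in $C^q(\mathcal X)$, where $q=\max(\lceil s\rceil,p+1)$. Multiplication by members of a regular class maps $\mathcal H$ into $C\mathcal H$ for a constant C. Fix a regular class Γ of functions with values in $[\underline\gamma,\overline\gamma]\subset(0,1)$.

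**Assumption 2.** For some optimal rule d, $\Pr\{A=d(X)\mid X\}=\rho(X)$, where $\gamma=2\rho-1\in\Gamma$.

**Assumption 3.** $\mu,\tau\in\mathcal H$.

Assumption 2 includes the constant and logistic models of Luckett et al., restricted to accuracies bounded away from 1/2 and 1. It implies positivity, and it says that $m(x):=\mathbb E(A\mid X=x)=\gamma(x)d(x)$. The optimal value is $V=\mathbb EU^*(d)$, and the gain over standard care is

$$G=V-\mathbb EU=\mathbb E\{(d-m)\tau\}=\mathbb E\{(1-\gamma)|\tau|\}. \tag{2}$$

Every upper bound for G below also holds for V, by adding $\mathbb E_nU$. We treat ω as given until Section 2.3.

### 2.1 Smooth Outcome Regressions

Choose weights $b_1,\dots,b_n$, with $|b_i|\le(1-\overline\gamma)^{-1}$, to minimize

$$\sup_{u,v\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\big[b_i\{u(X_i)+A_iv(X_i)\}-A_iv(X_i)\big]\Big|, \tag{3}$$

taking the minimizer of least Euclidean norm. Then $\widehat M_W(w)=n^{-1}\sum_i b_iw(X_i)W_i$ estimates $M_W(w)=\mathbb E(wm\tau_W)$.

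If γ were known we could use $G=M(1/\gamma-1)$. However, d may oscillate too rapidly for γ to be estimated uniformly well. Instead we penalize a candidate g whenever the decisions agree with the sign of a smooth function more often than g allows. Define

$$J(g)=\sup_{v\in\mathcal H}\mathbb E\{Av(X)-g(X)|v(X)|\},$$

and define $\widehat J$ with $\mathbb E_n$ in place of $\mathbb E$. Choose $C_0$ so that $v/g\in C_0\mathcal H$ for all $v\in\mathcal H$ and $g\in\Gamma$. We will show that

$$G=\sup_{g\in\Gamma}\{M(1/g-1)-C_0J(g)\}. \tag{4}$$

Let $\widetilde G$ be the right side of (4) with $\widehat M$ and $\widehat J$ substituted.

### 2.2 Rough Outcome Regressions

Two patients with the same covariates provide an unbiased estimate of

$$\operatorname{Cov}(A,U\mid X)=(1-\gamma^2)\tau.$$

Multiplying by the treatment of a further such patient contributes a factor γd. An odd number of these factors turns τ into |τ|. Thus, for k = 3 and k = 5, clusters of k patients estimate

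$$T_k(w)=\mathbb E\{w\,\gamma^{k-2}(1-\gamma^2)|\tau|\}. \tag{5}$$

To correct for how often clusters occur, we use one more condition.

**Assumption 4.** X has an unknown density f in a fixed regular class. The members of this class are bounded below by $\underline f>0$, and it contains the uniform density.

Split the sample in half. On the first half, compute the projection density estimator $\widetilde f$ on piecewise polynomials of degree at most p, using a grid of side $h_0\asymp n^{-1/(2p)}$. Set $\widehat f=\max(\widetilde f,\underline f/2)$.

Next partition $\mathcal X$ into cubic cells of side $h\asymp n^{-k/\{2s+(k-1)p\}}$. If x and x′ lie in a cell with center $x_0$, put

$$K(x,x')=h^{-p}\{1+12h^{-2}(x-x_0)^\top(x'-x_0)\},$$

and put K(x, x′) = 0 otherwise. This kernel reproduces affine functions on each cell. Let $\widehat T_k(w)$ be the average, over ordered k-tuples of distinct patients in the second half, of

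$$\frac{w(X_1)}{\widehat f(X_1)^{k-1}}\;A_1(U_1-U_2)\,A_3\cdots A_k\prod_{l=2}^kK(X_1,X_l). \tag{6}$$

Write $\Psi_g=1/\{g(1+g)\}$. When γ is known, we use $\widehat G_3=\widehat T_3(\Psi_\gamma)$. When it is unknown, define

$$w_{g,g'}=\frac{(1+g+g')\Psi_g\Psi_{g'}}{g+g'},\qquad D(g)=\sup_{g'\in\Gamma}\big|T_5(w_{g,g'})-T_3(g^2w_{g,g'})\big|.$$

We will show that

$$G=\sup_{g\in\Gamma}\{T_3(\Psi_g)-D(g)\}. \tag{7}$$

Let $\widehat G_5$ be the right side of (7) with $\widehat T_3$ and $\widehat T_5$ substituted throughout.

### 2.3 Unknown Utility

Even if ω is unknown, one may ask how optimal treatment would change each outcome. For constant γ,

$$G_Y:=\mathbb EY^*(d)-\mathbb EY=(1-\gamma)\mathbb E(d\tau_Y)=(1/\gamma-1)M_Y(1).$$

If $\mathbb E|\tau|\ge\kappa$ for a known κ > 0, set

$$\widehat\gamma=\min_{g\in[\underline\gamma,\overline\gamma]}\{g+\widehat J(g)/\kappa\},\qquad \widetilde G_Y=(1/\widehat\gamma-1)\widehat M_Y(1).$$

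This estimator does not involve ω. The outcome Z is handled in the same way.

## 3. Theoretical Results

Inequalities written with ≲ hold for all large n. Their constants depend only on the fixed classes and parameters, and not on the law within the model. Let

$$\delta_n=\begin{cases}n^{-1/2},&s>p/2,\\ n^{-1/2}\log n,&s=p/2,\\ n^{-s/p},&s<p/2.\end{cases}$$

We begin with the upper bounds.

**Theorem 5 (Estimation without a margin condition).** *Under Assumptions 1–3, for any distribution of X on $\mathcal X$, $\mathbb E|\widetilde G-G|\lesssim\delta_n$.*

For s > p/2, Markov's inequality therefore gives confidence intervals of length $O(n^{-1/2})$ with uniform coverage, including at and near laws with ties.

**Theorem 6 (Cluster estimators).** *Under Assumptions 1–4 with s ≤ 2,*

$$\mathbb E|\widehat G_3-G|\lesssim r_{3,n},\qquad \mathbb E|\widehat G_5-G|\lesssim r_{5,n}.$$

Let $R_n(\Gamma)=\inf_{\widehat G}\sup\mathbb E|\widehat G-G|$, where the supremum is over laws satisfying Assumptions 1–4 with the given ω. Our main result is that these rates cannot be improved.

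**Theorem 7 (Lower bounds).** *Let s > 0 and p ≥ 1.*

*(a) If Γ contains a constant function, then $R_n(\Gamma)\gtrsim r_{3,n}$.*

*(b) If Γ contains two distinct constant functions, then $R_n(\Gamma)\gtrsim r_{5,n}$.*

*Both bounds hold in the submodel where X is uniform, the outcomes are binary, and the optimal treatment is almost surely unique.*

Theorems 5–7 give the following.

**Corollary 8 (Minimax rates).** *Suppose s ≤ 2 or s > p/2. If Γ consists of one constant, then $R_n(\Gamma)\asymp r_{3,n}$. If Γ contains two distinct constants, then $R_n(\Gamma)\asymp r_{5,n}$.*

In this range, root-n estimation is possible exactly when s ≥ p/2. Below that threshold, not knowing whether clinicians are right 70% or 80% of the time costs a power of n. Enlarging this two-point model to a logistic or regular nonparametric model costs nothing further in rate.

For comparison we record the situation in a trial. The next statement adapts the argument of Lepski et al. (1999) and is not claimed as new.

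**Proposition 9 (Randomized trial).** *Replace Assumption 2 by Pr(A = 1 | X) = 1/2. For every η > 0, the minimax risk for V is $\gtrsim n^{-s/(2s+p)-\eta}$.*

Since s/(2s + p) < min(1/2, s/p), the observational study is polynomially more accurate than the trial for every s and p. We turn finally to an unknown utility.

**Theorem 10 (Outcome-specific gain with unknown utility).** *Consider the laws that satisfy Assumptions 1 and 2 for some unknown ω and some constant $\gamma\in[\underline\gamma,\overline\gamma]$, with $\tau,\mu_Y,\tau_Y\in\mathcal H$ and $\mathbb E|\tau|\ge\kappa$. Over these laws, $\mathbb E|\widetilde G_Y-G_Y|\lesssim\delta_n$. If κ is sufficiently small, then for every η > 0 the minimax risk for $G_Y$ is $\gtrsim n^{-1/2}+n^{-s/p-\eta}$.*

Table 1 illustrates the results.

| (s, p) | G, accuracy known | G, accuracy unknown | $G_Y$, utility unknown | V, trial |
|---|---|---|---|---|
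| (2, 3) | 1/2 | 1/2 | 1/2 | ≤ 2/7 |
| (2, 5) | 3/7 | 5/12 | 2/5 | ≤ 2/9 |
| (1, 5) | 1/4 | 5/22 | 1/5 | ≤ 1/7 |

*Table 1: Exponents e for which the minimax risk is $n^{-e+o(1)}$.*

**Remark 11.** Theorem 5 is stable under two perturbations. First, if ω is replaced by an estimate with uniform error ε, then $\widetilde G$ changes by O(ε), because the weights are bounded. Second, suppose that m = γd only where |τ| > ε, and that merely |m| ≤ γ elsewhere. Then J(γ) = 0 still holds and $\big|m\tau-\gamma|\tau|\big|\le2\varepsilon$. The same proof gives risk $O(\delta_n+\varepsilon)$.

## 4. Discussion

The assumption that clinicians act imperfectly on a patient's behalf was introduced to identify the utility. It also removes the usual barrier to estimating the optimal value. The remaining difficulty is that the baseline μ can vary together with the clinicians' behavior over very small neighborhoods. In our least favorable examples with unknown accuracy, any four patients in a cell have asymptotically the same joint law under two hypotheses with different gains.

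There are three limitations.

- For 2 < s < p/2, we have only $r_{k,n}\lesssim R_n\lesssim n^{-s/p}$, with k = 3 or 5 as in Theorem 7. We do not know which bound, if either, is sharp. At s = p/2 > 2, a logarithmic gap remains.
- The upper bounds for the composite gain take the utility as given, and those of Theorem 6 need a smooth covariate density.
- The advantage over a trial depends on clinicians retaining their accuracy when the treatment difference is small, as Remark 11 quantifies. We also require ρ > 1/2, so the theorems do not apply to the fitted accuracies below 1/2 in the case study of Luckett et al. (2017).

## Appendix A: Proofs

Supporting lemmas follow the main proofs. We use three standard facts.

**(E)** The ball $\mathcal H$ has sup-norm metric entropy $O(\epsilon^{-p/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For any uniformly bounded class with this entropy, Dudley's chaining bound gives

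$$\mathbb E\sup_\psi|(\mathbb E_n-\mathbb E)\psi|\lesssim\inf_{0<\epsilon<1/2}\Big\{\epsilon+n^{-1/2}\int_\epsilon^1u^{-p/(2s)}du\Big\}\lesssim\delta_n.$$

**(T)** Suppose two priors induce sample laws within total variation distance 1/2. Suppose also that, under prior i, the target is within $|g_1-g_0|/4$ of a number $g_i$ with probability at least 7/8. Then the minimax absolute-error risk is $\gtrsim|g_1-g_0|$. This follows by using an estimator as a test (Tsybakov, 2009, Section 2.7.4).

**(P)** If a continuous function F on a box is not a polynomial, then for every N there are two probability measures on the box that agree on all polynomials of degree below N but not on F. Indeed, let $F^\perp$ be the residual of the $L_2$ projection of F on those polynomials, and take the densities $1\pm\varepsilon F^\perp$ relative to the uniform law.

### Proof of Theorem 5

We first prove (4). Because |m| = γ, we have J(γ) = 0. The expression in (4) therefore equals G at g = γ. For any other g, choosing $v=\tau/(C_0g)$ gives

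$$C_0J(g)\ge\mathbb E\{(\gamma/g-1)|\tau|\}=M(1/g-1)-G.$$

This proves (4).

Since $\Gamma\subset C\mathcal H$, fact (E) applies to the functions $av(x)-g(x)|v(x)|$. Hence

$$\mathbb E\sup_{g\in\Gamma}|\widehat J(g)-J(g)|\lesssim\delta_n. \tag{8}$$

Now consider the weights $b^*=Am(X)/\{1+Am(X)\}$. They are feasible for (3), and they satisfy $\mathbb E(b^*\mid X)=0$ and $\mathbb E(b^*A\mid X)=m(X)$. With these weights, each summand in (3) has mean zero. By (E), the minimum of (3) has expectation $O(\delta_n)$.

Suppose $\mu_W,\tau_W\in\mathcal H$, and let w range over a regular class $\mathcal W$. The error $\widehat M_W(w)-M_W(w)$ is the sum of two terms. The first is the average in (3) at $(u,v)=(w\mu_W,w\tau_W)$. Uniformly in w, it is at most a constant times the minimum of (3). The second is

$$(\mathbb E_n-\mathbb E)(Aw\tau_W)+\frac1n\sum_ib_iw(X_i)\{W_i-\mathbb E(W_i\mid X_i,A_i)\}.$$

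The weights are bounded and do not depend on the outcomes. So for fixed w, this term has expected absolute value $O(n^{-1/2}\|w\|_\infty)$. Lemma 12 now gives

$$\mathbb E\sup_{w\in\mathcal W}|\widehat M_W(w)-M_W(w)|\lesssim\delta_n. \tag{9}$$

The class $\{1/g-1:g\in\Gamma\}$ is regular. The theorem follows from (4), (8) and (9). ∎

### Proof of Theorem 6

Fix k ∈ {3, 5} and a function w with $\|w\|_\infty\le1$. Write $Kv(x)=\int K(x,x')v(x')dx'$. Since s ≤ 2, we have $\|Kv-v\|_\infty\lesssim h^s$ for $v\in C\mathcal H$.

*Bias.* Put $\alpha=\mathbb E(U\mid X)=\mu+\gamma|\tau|$ and $\zeta=\mathbb E(AU\mid X)=m\mu+\tau$. Given the first half of the sample, (6) has mean

$$\int wf\widehat f^{\,1-k}\,\{\zeta\,Kf-m\,K(f\alpha)\}\,\{K(fm)\}^{k-2}\,dx. \tag{10}$$

Let Q(x) be the cell containing x, and define

$$e(x)=h^{-p}\int_{Q(x)}1\{\tau(x)\tau(x')\le0\}\,\{|\tau(x)|+|\tau(x')|\}\,dx'.$$

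Whenever τ(x)τ(x′) > 0, we have d(x′) = d(x). Consequently,

$$K(f\gamma|\tau|)=d\,K(f\gamma\tau)+O(e)=f\gamma|\tau|+O(h^s+e),$$

$$|\tau|\,|K(fm)-fm|\le|\tau|\,|K(f\gamma)-f\gamma|+O(e)=O(h^s+e).$$

By the first display, the first brace in (10) equals

$$f(\zeta-m\alpha)+O(h^s+e)=f(1-\gamma^2)\tau+O(h^s+e).$$

The second display then allows us to replace K(fm) by fm. Since k is odd, $\tau m^{k-2}=\gamma^{k-2}|\tau|$. Lemma 13 gives $\int e\lesssim h^s$. Thus (10) equals

$$\int\psi\,(f/\widehat f)^{k-1}dx+O(h^s),\qquad\text{where }\psi=wf\gamma^{k-2}(1-\gamma^2)|\tau|.$$

Note that $\int\psi=T_k(w)$.

*The estimated density.* The projection estimator satisfies

$$\|\mathbb E\widetilde f-f\|_\infty\lesssim h_0^{p+1}\lesssim n^{-1/2},\qquad \mathbb E\|\widetilde f-f\|_2^2\lesssim(nh_0^p)^{-1}+n^{-1}\lesssim n^{-1/2}.$$

Also, $\int(\psi/f)\widetilde f$ is a sample average of the $L_2$ projection of ψ/f, so its variance is O(1/n). Pointwise,

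$$(f/\widehat f)^{k-1}-1=-(k-1)(\widetilde f-f)/f+O\{(\widetilde f-f)^2\}.$$

This is Taylor's formula when $|\widetilde f-f|\le\underline f/2$. Otherwise it holds because the left side is bounded. It follows that

$$\mathbb E\Big|\int\psi\,\{(f/\widehat f)^{k-1}-1\}\Big|\lesssim n^{-1/2}.$$

*Variance.* The summand (6) is $O(h^{-p(k-1)})$ and vanishes unless all k patients share a cell. Given the first half, disjoint tuples are independent. A fraction $O(n^{-j})$ of pairs of tuples share exactly j ≥ 1 patients, and the covariance of such a pair is at most

$$Ch^{-2p(k-1)}h^{p(2k-j-1)}=Ch^{-p(j-1)}.$$

The conditional variance of $\widehat T_k(w)$ is therefore

$$\lesssim\sum_{j=1}^kn^{-j}h^{-p(j-1)}\lesssim n^{-1}+n^{-k}h^{-p(k-1)}\asymp n^{-1}+h^{2s}.$$

*Conclusion.* We have shown that $\mathbb E|\widehat T_k(w)-T_k(w)|\lesssim r_{k,n}\|w\|_\infty$. This proves the first claim, since $T_3(\Psi_\gamma)=G$.

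For the second claim, observe that

$$T_5(w)-T_3(g^2w)=T_3\{(\gamma^2-g^2)w\},\qquad \Psi_g-\Psi_\gamma=(\gamma^2-g^2)w_{g,\gamma}.$$

Hence D(γ) = 0 and $D(g)\ge T_3(\Psi_g)-G$ for every g ∈ Γ. This proves (7). The weights appearing in (7) form a regular class. By Lemma 12,

$$\mathbb E|\widehat G_5-G|\lesssim r_{3,n}+r_{5,n}\lesssim r_{5,n}.\qquad∎$$

### Proof of Theorem 7

Let X be uniform and let Y = Z = W ∈ {−1, 1}, so that U = W for every ω. Each law below is realized under Assumption 1 by drawing the potential outcomes independently of A given X.

First fix a constant γ ∈ Γ and take μ = 0 and d = 1. Compare τ ≡ c with $\tau\equiv c+cn^{-1/2}$, for small c > 0. The sample laws have Kullback–Leibler divergence O(c²), and the gains differ by $(1-\gamma)cn^{-1/2}$. This proves the bound $n^{-1/2}$. From now on, assume s < p/2.

*Step 1: auxiliary laws.* Partition $\mathcal X$ into cells of side h. Fix a $C^\infty$ function $\varphi:\mathbb R^p\to[0,1]$ that is positive exactly on $(0,1)^p$. Let φ equal, on each cell, the copy of $\varphi$ rescaled to that cell. Set $t=ch^s$, with c small enough that $t\le(1-\overline\gamma)/4$.

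Give each cell a label

$$\xi=(m,\alpha,\zeta)\in[-\overline\gamma,\overline\gamma]\times[-1,1]^2,$$

and for x in that cell set

$$\Pr(A=a,W=y\mid X=x)=\tfrac14\{1+am+y\,t\,\phi(x)(\alpha+a\zeta)\}. \tag{11}$$

Writing $\Delta(\xi)=\zeta-m\alpha$, we obtain

$$\mathbb E(A\mid X)=m,\qquad\mu_W=t\phi\,\frac{\alpha-m\zeta}{1-m^2},\qquad\tau_W=t\phi\,\frac{\Delta}{1-m^2}. \tag{12}$$

The bumps have disjoint interiors and height $O(ch^s)$. So for small c, both regression functions lie in $\frac14\mathcal H$, whatever the labels.

*Step 2: priors on the labels.* For 0 < g < 1, let $\chi^g$ put mass 1/(2g²) at each of (g, 0, g) and (−g, 0, −g). For any polynomial P,

$$\int\Delta P\,d\chi^g=\frac{P(g,0,g)-P(-g,0,-g)}{2g}. \tag{13}$$

This central difference is zero if P is constant. It does not depend on g if deg P ≤ 2.

For part (a), put k = 3, let $\gamma_0=\gamma_1$ be the given constant, and take $\chi_0=0$ and $\chi_1=\chi^{\gamma_1}$. For part (b), put k = 5, let $\gamma_0<\gamma_1$ be the two constants, and take $\chi_i=\chi^{\gamma_i}$. In both cases, (13) shows that

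$$\int\Delta P\,d(\chi_1-\chi_0)=0\quad\text{whenever }\deg P\le k-3. \tag{14}$$

Let ν be the law of (m, α, mα), where (m, α) is uniform on $[-\gamma_0,\gamma_0]\times[-1,1]$. Fix an integer N ≥ k, to be chosen in Step 4. Let $\mathcal V$ be the space spanned by the polynomials in ξ of degree below k and the powers $m^j$ with j < N.

By (14) and Lemma 14, there is a bounded function ψ such that ψν and $\chi_1-\chi_0$ agree on $\mathcal V$. With $|\chi_1|$ denoting total mass, define

$$\pi_0=(1-\varepsilon|\chi_1|+\varepsilon\psi)\nu+\varepsilon\chi_0,\qquad \pi_1=(1-\varepsilon|\chi_1|)\nu+\varepsilon\chi_1 .$$

For a small ε > 0 that does not depend on n, both measures are nonnegative. They agree on $\mathcal V$, which contains the constants, so both are probability measures. Under hypothesis i, draw the labels independently from $\pi_i$.

*Step 3: laws within the model.* Under hypothesis i we use $\gamma=\gamma_i$. A cell labeled by an atom of $\chi_i$ has $m=\pm\gamma_i$, with τ of the same sign throughout its interior. Such a cell already satisfies Assumption 2.

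Every other cell has Δ = 0 and $|m|\le\gamma_i$. Divide it into subcells of side h′. Give the subcells independent signs d with mean $m/\gamma_i$. On each subcell, keep μ as in (12) and set

$$\mathbb E(A\mid X)=\gamma_id,\qquad \tau=d\,t'\phi',$$

where $t'=c(h')^s$ and $\phi'$ is the rescaled bump of the subcell. Every resulting law satisfies Assumptions 1–4, and τ ≠ 0 almost everywhere.

Suppose that t′ is replaced by zero and that no two patients share a subcell. Averaging over the signs then gives exactly the conditional sample law generated by (11). The new mixture therefore differs from the auxiliary mixture by $O\{nt'+n^2(h')^p\}$ in total variation. For each n, choose h′ so small that

$$nt'+n^2(h')^p+t'/t\le1/n. \tag{15}$$

*Step 4: separation and comparison.* A cell labeled by an atom of $\chi^g$ contributes $th^p\|\varphi\|_1\,g/(1+g)$ to G. The subdivided cells contribute at most t′ in total. Since $\chi^g$ has mass $g^{-2}$, the prior mean of G is

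$$\frac{\varepsilon t\|\varphi\|_1}{\gamma_i(1+\gamma_i)}+o(t)$$

when $\chi_i=\chi^{\gamma_i}$. It is o(t) when $\chi_i=0$. In both parts, the two means thus differ by a quantity of order t. The cells are independent, so the prior standard deviation of G is $O(th^{p/2})=o(t)$.

Take $1/h=\lceil n^{k/\{2s+(k-1)p\}}\rceil$. Then

$$\lambda:=nh^p\le n^{-(p-2s)/\{2s+(k-1)p\}},\qquad n\lambda^{k-1}t^2\le c^2.$$

Because s < p/2, we may fix N so that $n\lambda^{N-1}\to0$. By Lemma 15 and (15), the two mixtures have total variation distance at most Cc + o(1). This is below 1/2 for small c. Fact (T) gives

$$R_n(\Gamma)\gtrsim t\asymp n^{-ks/\{2s+(k-1)p\}}.\qquad∎$$

### Proof of Proposition 9

Use (11) with U = W and labels (0, 0, ζ), so that μ = 0 and $\tau=t\phi\zeta$. By (P), choose two priors for ζ that agree on moments of order below N and differ on $\mathbb E|\zeta|$. The prior means of $V=\int|\tau|$ differ by order t, and the prior standard deviations are o(t).

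Condition on the covariates. In a cell with j patients, the likelihood relative to fair signs is $\prod_l\{1+t\zeta\phi(X_l)A_lW_l\}$. Products of the signs $A_lW_l$ over distinct subsets are orthonormal. Hence the squared $L_2$ distance between the two mixed likelihoods is at most

$$4\sum_{i\ge N}\binom jit^{2i}.$$

With $\lambda=nh^p$, we have $\mathbb E\binom ji\le\lambda^i/i!$. If λt² ≤ 1, summing total variation distances over the cells gives the bound $Ch^{-p}(\lambda t^2)^{N/2}$.

Take $h\asymp n^{-1/(2s+p)-\eta/s}$. Then λt² decays as a power of n, so the bound tends to zero for a large fixed N. Apply (T). ∎

### Proof of Theorem 10

For the upper bound, note that J ≥ 0 and J(γ) = 0. For g < γ, taking v = τ gives $J(g)\ge\kappa(\gamma-g)$. Thus $\gamma=\min_g\{g+J(g)/\kappa\}$, and (8) yields $\mathbb E|\widehat\gamma-\gamma|\lesssim\delta_n$. Moreover, $\widehat\gamma\ge\underline\gamma$ because $\widehat J\ge0$. The claim follows from (9) with W = Y.

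The two-point example in the proof of Theorem 7 gives the lower bound $n^{-1/2}$ when κ is small. For the other term, fix γ, take ω = 1/2, and let 1/h be even.

Label only the cells in $\{x_1<1/2\}$. Use priors $\pi_0,\pi_1$ on $[-\gamma,\gamma]\times[-1,1]^2$ supplied by (P) for

$$F(\xi)=m\Delta/(1-m^2).$$

This is not a polynomial, since $F(m,0,1)=m/(1-m^2)$. Subdivide every labeled cell, with h′ satisfying (15), and draw independent signs d with mean m/γ. On these cells, set $\mathbb E(A\mid X)=\gamma d$ and $\tau=dt'\phi'$, and let W have the regression functions (12).

On $\{x_1>1/2\}$, let d = 1, let $\mathbb E(A\mid X)=\gamma$, and let W be a fair sign. Take $\tau=\tau^\circ$ there, where $\tau^\circ\in\frac14\mathcal H$ is fixed, vanishes for $x_1\le1/2$, and takes values in (0, 1/8] elsewhere.

Given (X, A, W), draw a sign B with mean 4Aτ(X), and set

$$Y=W/2,\qquad Z=(B-W)/2.$$

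Then U = B/4 has contrast τ. These laws belong to the model if $\kappa\le\int\tau^\circ$.

Up to total variation O(nt′), the signs B are generated by a kernel that does not depend on the labels or on the hypothesis. As in Step 3, the mixtures of (X, A, W) are within O(1/n) of the auxiliary mixtures. Take $h\asymp n^{-1/p-\eta/s}$. For a large fixed N, Lemma 15 with k = N shows that the distance between the two sample laws tends to zero.

Finally, $G_Y=(1-\gamma)\int d\tau_Y$ has prior mean

$$\frac{(1-\gamma)\,t\,\|\varphi\|_1}{4\gamma}\int F\,d\pi_i$$

and prior standard deviation $O(th^{p/2})$. Fact (T) gives risk $\gtrsim t\asymp n^{-s/p-\eta}$. ∎

### Supporting lemmas

**Lemma 12.** *Let Φ be a random continuous linear functional on $C(\mathcal X)$ such that $\mathbb E|\Phi(w)|\le r\|w\|_\infty$ for each fixed w. Then $\mathbb E\sup_{w\in\mathcal W}|\Phi(w)|\lesssim r$ for every regular class $\mathcal W$.*

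*Proof.* Extend the members of $\mathcal W$ to functions supported in $(-1,2)^p$, with uniformly bounded $C^{p+1}$ norms. Expand them in sines and cosines of period 3. The coefficients at frequency $j\in\mathbb Z^p$ are uniformly $O\{(1+\|j\|)^{-p-1}\}$, which is summable. Apply the hypothesis term by term. ∎

**Lemma 13.** *If s ≤ 2 and $\tau\in\mathcal H$, the function e in the proof of Theorem 6 satisfies $\int e\lesssim h^s$.*

*Proof.* When τ(x)τ(x′) ≤ 0, we have $|\tau(x)|+|\tau(x')|=|\tau(x)-\tau(x')|$. This settles the case s ≤ 1.

For 1 < s ≤ 2, write x′ = x + y and fix y, with $0<\ell=\|y\|\le\sqrt p\,h$. Apply Fubini's theorem along lines parallel to y. It suffices to show that the restriction g of τ to any such chord of $\mathcal X$ satisfies

$$\int1\{g(u)g(u+\ell)\le0\}\,|g(u+\ell)-g(u)|\,du\lesssim\ell^s, \tag{16}$$

where u and u + ℓ both range over the chord.

Choose a maximal ℓ-separated set $z_1<\dots<z_I$ of zeros of g. Then I ≲ 1/ℓ. If the indicator in (16) equals one, the interval [u, u + ℓ] contains a zero, so it lies within 2ℓ of some $z_i$. The integral is therefore at most

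$$C\ell^2\sum_{i=1}^I\{|g'(z_i)|+\ell^{s-1}\}.$$

For i < I, Rolle's theorem and s ≤ 2 give

$$|g'(z_i)|\lesssim(z_{i+1}-z_i)^{s-1}\le\ell^{s-2}(z_{i+1}-z_i).$$

Also, $|g'(z_I)|\lesssim1\lesssim\ell^{s-2}$. The whole sum is thus $O(\ell^{s-2})$, which proves (16). ∎

**Lemma 14.** *Let ν and $\mathcal V$ be as in Step 2 of the proof of Theorem 7. Suppose that a finitely supported signed measure χ satisfies $\int\Delta P\,d\chi=0$ whenever deg P ≤ k − 3. Then some bounded ψ satisfies $\int P\psi\,d\nu=\int P\,d\chi$ for all $P\in\mathcal V$.*

*Proof.* Suppose that $P\in\mathcal V$ vanishes ν-almost everywhere. Then P(m, α, mα) is the zero polynomial. Write $P=P_1+P_2(m)$, where deg $P_1<k$ and $P_2$ contains only powers at least k. Setting α = 0 shows that $P_2=0$.

Divide $P_1$ by Δ = ζ − mα, which is monic in ζ. The remainder is $P_1(m,\alpha,m\alpha)=0$. Since Δ has total degree two, the quotient has degree at most k − 3. Hence $\int P\,d\chi=0$.

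It follows that $P\mapsto\int P\,d\chi$ is a well-defined linear functional on the finite-dimensional image of $\mathcal V$ in $L_2(\nu)$. Take ψ to be its Riesz representer in that space. It is a polynomial, and so is bounded on the support of ν. ∎

**Lemma 15.** *Let k ≤ N. Suppose $\pi_0$ and $\pi_1$ agree on polynomials in ξ of degree below k and on $m^j$ for j < N. Under hypothesis i, give each cell in a fixed collection an independent label from $\pi_i$ and use (11). Elsewhere, use a fixed conditional law common to both hypotheses. If X is uniform, $\lambda=nh^p\le1$ and $t\le(1-\overline\gamma)/4$, then the two mixed sample laws satisfy*

$$\mathrm{TV}^2\le Cn\,(\lambda^{k-1}t^2+\lambda^{N-1}),$$

*where C depends only on $\overline\gamma$.*

*Proof.* Condition on the covariates, which have the same law under both hypotheses. The cells are then independent. In a labeled cell with j patients, the mixed likelihood relative to fair signs is

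$$L_i=\int\prod_{l=1}^j\{1+A_lm+W_lt\phi(X_l)(\alpha+A_l\zeta)\}\,d\pi_i(\xi).$$

Each factor is affine in ξ, lies in $[(1-\overline\gamma)/2,\,3]$, and is within 2t of $1+A_lm$. There are three cases.

- If j < k, the product has degree below k, so $L_0=L_1$.
- If k ≤ j < N, the two integrals of $\prod_l(1+A_lm)$ agree, so $|L_0-L_1|\le4tj3^{j-1}$.
- If j ≥ N, then $|L_0-L_1|\le3^j$.

Since $(\sqrt{L_0}-\sqrt{L_1})^2\le(L_0-L_1)^2/L_0$, the squared Hellinger distance in this cell is at most

$$C_1^j\,[\,t^2\,1\{j\ge k\}+1\{j\ge N\}\,],$$

where $C_1$ depends only on $\overline\gamma$. A cell contains j patients with probability at most $\lambda^j/j!$. The expectation of the last display is therefore at most $e^{C_1}(t^2\lambda^k+\lambda^N)$.

There are at most n/λ labeled cells. Squared Hellinger distance is subadditive over independent components, averages over the common covariate law, and bounds $\mathrm{TV}^2$. The result follows. ∎
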